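\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf The Optimal Worst-Case Error of\\ Differentially Private Linear Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An analyst asks $d$ non-adaptive linear queries, with coefficients in $[-1,1]$, about a database of at most $N$ records from a universe of size $n$. We determine the optimal expected maximum error of an $(\eps,\delta)$-differentially private answer, in the worst case over the queries, up to an absolute constant. The result holds for all $d,n,N$, all $0<\eps\le1$ and all $0\le\delta\le\eps/2$. For $\delta=0$ the error is
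\[
\Theta\Big(\eps^{-1}\min\Big\{k,\sqrt{k\log(1+n/k)\log(1+d/k)}\Big\}\Big),
\qquad k=\min\{d,n,\eps N\}.
\]
The hard queries are explicit, and the mechanism uses polynomially many real operations in $d$ and $n$.

In particular, any $N$ subset sums of $N$ private bits can be released under pure privacy with expected maximum error $O(\sqrt N/\eps)$. This analogue of Spencer's discrepancy theorem matches the reconstruction threshold of Dinur and Nissim. The theorem also shows that the error per answer found by Hardt and Talwar for random queries, on average over the answers, is attainable for arbitrary queries and for all answers at once.
\end{abstract}

\section{Introduction}

How accurately can a collection of counts be published without compromising the people who are counted? This question goes back to the reconstruction attack of Dinur and Nissim~\cite{DN03} and the definition of differential privacy~\cite{DMNS06}. Many of the main tools of the area were invented to answer it in some range of the parameters. These include packing arguments, fingerprinting codes and private multiplicative weights. In this paper we give one formula for the worst-case error, tight up to an absolute constant, that assumes no relation between the numbers of queries, records and record types.

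A \emph{database} is a histogram $x\in\mathbb Z_{\ge0}^n$ with $\|x\|_1\le N$. A \emph{query} is a matrix $F\in[-1,1]^{d\times n}$. A mechanism sees both and outputs $a\in\R^d$. Its \emph{error} is the supremum over $x$ of $\E\|a-Fx\|_\infty$. We study
\[
\opt(d,n,N,\eps,\delta)=\sup_F\ \inf_{\mathcal M}\ \err(\mathcal M,F),
\]
where $\mathcal M$ ranges over the mechanisms that are $(\eps,\delta)$-differentially private with respect to adding or removing one record. Two examples show what is at stake.

\paragraph{Histograms.}
Hardt and Talwar~\cite{HT10} considered real histograms of unbounded size, with $\delta=0$. For a random sign matrix with $d\le n/2$ they proved that the optimal root mean square error per answer has order $\eps^{-1}\min\{d,\sqrt{d\log(n/d)}\}$. Their upper bound depends on the geometry of a random polytope and controls an average of the $d$ errors. This leaves two questions. Can other queries be harder than random ones? Must the worst answer be worse than the average one?

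\paragraph{Private bits.}
Let each of $N$ people hold one bit. Error $o(\sqrt N)$ on $O(N)$ suitable subset sums reveals almost all the bits~\cite{DN03,DY08}. Adding independent noise to the bits gives error $O(\sqrt N)$ on each sum, but only guarantees $O(\sqrt{N\log N})$ on the worst one. The same logarithm arises when a set system is colored at random, and Spencer~\cite{Spe85} showed that a better coloring avoids it. We show that a better mechanism avoids it too.

\subsection{Our results}

Throughout, $\log$ is the logarithm to base two. Put $\theta=\eps/\delta$, with $\theta=\infty$ if $\delta=0$, and define
\begin{equation}\label{eq:params}
\begin{aligned}
k_0&=\min\{d,n,\eps N\}, & b&=\log(1+n/k_0), & L&=\min\{b,\log\theta\},\\
\kappa&=\min\{\sqrt{b/L},\ \theta/L\}, & k&=\min\{d,n,\kappa\eps N\}, & \ell&=\log(1+d/k).
\end{aligned}
\end{equation}
Informally, $k$ is the number of directions that have to be measured, $L$ is the cost of protecting every possible record, and $\ell$ is the cost of being accurate on every query.

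\begin{theorem}\label{thm:main}
Let $d,n,N$ be positive integers, where $N=\infty$ is also allowed. Let $0<\eps\le1$ and $0\le\delta\le\eps/2$. Then
\[
\opt(d,n,N,\eps,\delta)=\Theta(R),\qquad\text{where}\quad
R=\frac1\eps\min\big\{k_0,\sqrt{kL\ell}\big\},
\]
and the implied constants are absolute. The lower bound holds for an explicit matrix with entries in $\{-1,0,1\}$.
\end{theorem}

The range $\eps/2<\delta\le1/2$ reduces to this one (Section~\ref{sec:general}). If $\delta=0$, then $L=b$, $\kappa=1$ and $k=k_0$, which gives the formula in the abstract. Figure~\ref{fig:summary} lists several special cases. The following one settles both of our examples.

\begin{corollary}\label{cor:spencer}
Let $0<\eps\le1$ and $F\in[-1,1]^{d\times n}$. There is an $(\eps,0)$-differentially private mechanism, for databases of any size, whose expected maximum error is
\[
O\Big(\eps^{-1}\min\big\{d,\sqrt{d\log(1+n/d)}\big\}\Big)\ \text{ if }d\le n,
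\qquad
O\Big(\eps^{-1}\min\big\{n,\sqrt{n\log(1+d/n)}\big\}\Big)\ \text{ if }d\ge n.
\]
The same holds for real histograms that are neighbors whenever their $\ell_1$-distance is at most $1$.
\end{corollary}

The last sentence describes the model of~\cite{HT10}. Comparing with their lower bound, we see that for $d\le n/2$ random queries are the hardest ones up to a constant, and that their maximum error can be made as small as their root mean square error.

\paragraph{Efficiency.}
Our mechanism takes $O(dn\min\{d,n\})$ steps in a model with real arithmetic and exact sampling from standard one-dimensional distributions.

\begin{figure}[t]
\centering\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|c|l|}
\hline
{\bf Range} & {\bf Optimal maximum error} & {\bf Earlier upper bound}\\
\hline\hline
$\delta=0$, $k=d$, $n\le2^d$ & $\eps^{-1}\sqrt{d\log(1+n/d)}$ & same, for random $F$ and average error \cite{HT10}\\
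\hline
$k=n$, $d\le2^n$, $N\ge n/\eps$ & $\eps^{-1}\sqrt{n\log(1+d/n)}$ & $\eps^{-1}\sqrt{n\log d}$ (noisy histogram)\\
\hline
$\delta=0$, $k=\eps N$ & $\sqrt{\frac N\eps\log(1+\frac n{\eps N})\log(1+\frac d{\eps N})}$ & $\sqrt{\frac N\eps\log n\log d}$ \cite{Fit26,Zou26}\\
\hline
$\delta>0$, $k=\kappa\eps N$ & $\sqrt{N\ell\min\{\sqrt{bL}/\eps,\,1/\delta\}}$ & $\sqrt{\frac N\eps\log d\sqrt{\log n\log\frac1\delta}}$ \cite{HR10,Vad17}\\
\hline
\end{tabular}
\caption{Special cases of Theorem~\ref{thm:main}, up to constants. Each entry is to be capped at $N$.}
\label{fig:summary}
\end{figure}

\subsection{Previous Work}

Vadhan~\cite{Vad17} surveys the worst-case bounds. They were known up to logarithmic factors in the main ranges, and up to constants in some of them. Our contribution is to close all the remaining gaps for $\eps\le1$.

For pure privacy and small databases, the bound of Blum, Ligett and Roth~\cite{BLR08} was recently improved to $O(\sqrt{N\log n\log d/\eps})$ by Fitzsimons~\cite{Fit26}. Zou~\cite{Zou26} obtained this rate in polynomial time. These two papers are the closest to our upper bound. Their rate is optimal when $n$ and $d$ are both polynomially larger than $\eps N$, a range that excludes our two examples. Nikolov~\cite{Nik23} had earlier obtained the square-root rate for mean squared error.

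For large databases, Steinke and Ullman~\cite{SU16} observed that the $K$-norm mechanism of~\cite{HT10}, applied to the cube, has maximum error $O(d/\eps)$. For $\delta>0$, Ghazi, Kumar and Manurangsi~\cite{GKM21} and Dagan and Kur~\cite{DK22} obtained $O(\sqrt{d\log(1/\delta)}/\eps)$. Neither bound improves with a small universe. To our knowledge, error $O(\sqrt N)$ for $d=n=N$ and $\eps=1$ was not known even with $\delta=1/N$.

Lower bounds have come from reconstruction and discrepancy~\cite{DN03,DY08,MN12,Vad17}, from packing~\cite{HT10,Har11,De12}, and from fingerprinting~\cite{BUV14}. Steinke and Ullman~\cite{SU16} proved that one-way marginals need the factor $\sqrt{\log(1/\delta)}$, assuming $\delta\le N^{-1-\Omega(1)}$. Lyu and Talwar~\cite{LT25} matched the bound of private multiplicative weights in the regime of many queries. Our lower bound recovers these rates, and it also covers the transition to large $\delta$, where publishing a random sample of the records becomes useful.

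A separate line of work compares a mechanism with the optimum for each individual matrix~\cite{HT10,BDKT12,NTZ13}. Those guarantees lose polylogarithmic factors and are incomparable with ours, which concerns the worst matrix.

\subsection{Overview and organization of the paper}

Section~\ref{sec:prelim} collects definitions. We prove the lower bound in Section~\ref{sec:lower}. Following Bun, Ullman and Vadhan~\cite{BUV14}, we compose a reconstruction step with a lower bound for marginals. The latter starts from the usual fingerprinting identity for exponential families~\cite{DSSUV15,KMS22,LT25}. Steinke and Ullman obtain the dependence on $\delta$ by repeating each record $g$ times, which inflates $\delta$ to about $e^g\delta$. We replace the $g$ copies by $g$ \emph{correlated} records, chosen so that an output that is strongly correlated with the cluster must expose one of its members. The dominant term then becomes $g\delta$. This step appears to be new, and it is what lets the bound hold for every $\delta$.

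Section~\ref{sec:curvature} presents a tool due to Zou~\cite{Zou26}. If the log-likelihood of a mechanism has bounded curvature, then perturbing a sparse random set of input cells makes it purely private. Zou makes the perturbation so sparse that it is usually zero, at the price of a factor $\log n$. We perturb up to $k_0$ cells on average and pay only $b$. The perturbation now spoils some of the answers, and these have to be repaired.

Section~\ref{sec:repair} describes the repair. It works in stages, and each stage halves the number of large errors. Correcting large errors privately is an idea from~\cite{SU16}, which was iterated in~\cite{GKM21} for $\delta>0$. Here each stage needs a perturbation of its own, which creates new errors. We make each perturbation half as dense as the previous one, and the total cost converges.

Section~\ref{sec:first} supplies the estimate from which the repair starts. For small databases it uses the selection-only form of multiplicative weights from~\cite{Fit26,Zou26}. We start that algorithm from a privately computed distribution, which removes its own factor $\log n$. Section~\ref{sec:general} treats the running time and two variants of the model.

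\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We assume $0<\eps\le1$ and $\theta\ge2$ unless stated otherwise. The parameters in~\eqref{eq:params} then satisfy
\[
b,\ L,\ \kappa,\ \ell\ \ge\ 1\qquad\text{and}\qquad k_0\le k\le\kappa k_0 .
\]
We write $\mathrm{Lap}(1/\eps)$ for the distribution with density $\frac\eps2e^{-\eps|z|}$, and $z_+=\max\{z,0\}$. All implied constants are absolute.

\subsection{Differential privacy}

\begin{definition}
A mechanism assigns an output distribution $\mu_x$ to each database $x$. It is \emph{$(\eps,\delta)$-private} if $\mu_x(A)\le e^\eps\mu_{x'}(A)+\delta$ for all events $A$ and all databases with $\|x-x'\|_1=1$.
\end{definition}

We use three standard properties~\cite{DR14}. Post-processing preserves privacy. Under adaptive composition both parameters add. For databases at distance $r$, the defining inequality holds with parameters $r\eps$ and $\delta(e^{r\eps}-1)/(e^\eps-1)$. The last property gives the following fact.

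\begin{fact}\label{fact:block}
Let $w\le1/\eps$ be a positive integer, and call $w$ identical records a \emph{block}. An $(\eps,\delta)$-private mechanism is $(1,\delta_1)$-private with respect to adding or removing a block, where $\delta_1=(e-1)/\theta<0.86$.
\end{fact}

\subsection{Soft maxima}

For $v\in\R^d$ and an integer $1\le s\le d$, let $\|v\|_{(s)}$ be the average of the $s$ largest numbers $|v_j|$. This is a norm, it is non-increasing in $s$, and $\|v\|_{(1)}=\|v\|_\infty$. For $\beta>0$ let
\[
\Phi_\beta(v)=\frac1\beta\ln\Big(\frac1d\sum_{j=1}^d\cosh(\beta v_j)\Big).
\]
A \emph{$\beta$-selection from $v$} is a pair $(j,\sigma)\in[d]\times\{\pm1\}$ drawn with probability proportional to $e^{\beta\sigma v_j}$. This is an instance of the exponential mechanism~\cite{MT07}.

\begin{fact}\label{fact:soft}
The function $\Phi_\beta$ is convex and vanishes at $0$. For all $v,v'\in\R^d$,
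\begin{enumerate}
\item $\|v\|_{(s)}\le\Phi_\beta(v)+\beta^{-1}\ln(2d/s)$;
\item a $\beta$-selection from $v$ satisfies $\E[\sigma(v_j-v'_j)]\ge\Phi_\beta(v)-\Phi_\beta(v')$.
\end{enumerate}
\end{fact}

\begin{proof}
The logarithm of a sum of exponentials is convex. Jensen's inequality gives $\exp(\beta\|v\|_{(s)})\le\frac2s\sum_j\cosh(\beta v_j)$, which is the first claim. The second is the tangent inequality at $v$, since $\E[\sigma e_j]=\nabla\Phi_\beta(v)$.
\end{proof}

\section{Lower bounds via correlated records}\label{sec:lower}

We first treat marginals. For a database $x$ whose records lie in $\{0,1\}^h\setminus\{0\}$, let $y(x)\in\R^h$ be the sum of the records. We will construct a random database and a vector of labels such that the error of any private estimate of $y(x)$ is correlated with the labels. The case $h=1$ is simple.

\begin{lemma}\label{lem:bit}
Let $w\le1/\eps$ be a positive integer and let $t$ be a uniform sign. Let $x$ consist of $w$ records equal to $1$ if $t=1$, and let $x$ be empty otherwise. Every $(\eps,\delta)$-private mechanism with output $a\in[0,w]$ satisfies $\E[t(y(x)-a)]\ge w/40$.
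\end{lemma}

\begin{proof}
Let $\alpha_\pm=\E[a/w\mid t=\pm1]$. Fact~\ref{fact:block} gives $\alpha_+\le e\alpha_-+\delta_1$. The expectation in question is $\frac w2(1-\alpha_++\alpha_-)\ge\frac w{2e}(1-\alpha_++e\alpha_-)\ge\frac w{2e}(1-\delta_1)$.
\end{proof}

\subsection{Clusters}

For an integer $g\ge1$ and $t\in[-1,1]$, define a distribution $P_t$ on $\{0,1\}^g$ as follows. Choose $c\in\{0,\dots,g\}$ with probability $\pi(c)$ proportional to $e^{tc/g}$. Then choose a uniform string $z$ with exactly $c$ ones. Put $Y(z)=c/g$ and $\mu(t)=\E_{P_t}Y$.

The values of $\pi$ are within a factor $e$ of each other, and $Y$ has variance at least $1/12$ when $t=0$. Hence
\begin{equation}\label{eq:var}
\mu'(t)=\mathrm{Var}_{P_t}(Y)\ge\frac1{12e}.
\end{equation}
In this respect the $g$ bits behave like copies of a single bit. The next lemma gives a property that copies do not have.

\begin{lemma}\label{lem:split}
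For each $t\in[-1,1]$ there are functions $r_1,\dots,r_g\colon\{0,1\}^g\to[-e,e]$ such that $Y-\mu(t)=\sum_ir_i$, and such that under $P_t$ each $r_i$ has mean zero conditionally on all the bits other than $z_i$.
\end{lemma}

\begin{proof}
For $-1\le c\le g$ let
\[
J_c=\sum_{c'\le c}\pi(c')\Big(\mu(t)-\frac{c'}g\Big)=\sum_{c'>c}\pi(c')\Big(\frac{c'}g-\mu(t)\Big),
\]
so that $J_{-1}=J_g=0$. If $z$ has $c$ ones, set
\[
r_i(z)=\frac{J_{c-1}}{c\,\pi(c)}\ \text{ if }z_i=1,\qquad
r_i(z)=-\frac{J_c}{(g-c)\,\pi(c)}\ \text{ if }z_i=0.
\]
These numbers add up to $(J_{c-1}-J_c)/\pi(c)=c/g-\mu(t)$. The two expressions for $J$ show that $|J_{c-1}|\le c\max\pi$ and $|J_c|\le(g-c)\max\pi$. Therefore $|r_i|\le e$.

Now fix the bits other than $z_i$, and suppose that $c$ of them are ones. The sum of $P_t(z)r_i(z)$ over the two completions is
\[
\frac{J_c}{(c+1)\binom g{c+1}}-\frac{J_c}{(g-c)\binom gc}=0.\qedhere
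\]
\end{proof}

\subsection{Marginals}

\begin{lemma}\label{lem:marginals}
There is an absolute constant $c_0>0$ with the following property. Let $\bar h$ and $M$ be real numbers with
\[
1\le M\le\min\big\{\bar h,\ \sqrt{\bar h\log\theta},\ \theta\big\}.
\]
Then there are integers $1\le h\le\bar h$ and $c_0M/\eps\le S\le M/\eps$, and a random pair $(x,t)$, where $x$ has at most $S$ records from $\{0,1\}^h\setminus\{0\}$ and $t\in[-1,1]^h$ has mean zero, such that every $(\eps,\delta)$-private mechanism with input $x$ and output $a\in[0,S]^h$ satisfies
\[
\E\ip t{y(x)-a}\ge c_0hS.
\]
\end{lemma}

\begin{proof}
Let $w=\lfloor1/\eps\rfloor\ge1/(2\eps)$. Let $\eta\le1/4$ be a small absolute constant, to be chosen at the end. If $\eta M<1$, take $h=1$ and $S=w$, and apply Lemma~\ref{lem:bit}. Otherwise put
\[
h=\lfloor\bar h\rfloor,\qquad g=\big\lceil\min\{\eta M,\tfrac14\log\theta\}\big\rceil,\qquad T=\lceil\eta M/g\rceil,\qquad S=wTg.
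\]
Then $\eta M\le Tg\le3\eta M$, so $S$ lies in the required range. We record three consequences of these choices:
\begin{equation}\label{eq:choices}
M^2\le\bar h\min\{M,\log\theta\}\le2hg/\eta,\qquad M\delta_1\le2,\qquad e^{2g}\delta_1\le2e^2 .
\end{equation}

Choose $t$ uniformly from $[-1,1]^h$. Given $t$, draw $T$ independent $g\times h$ binary matrices, called \emph{clusters}. The columns of a cluster are independent, and column $j$ has distribution $P_{t_j}$. For each nonzero row of each cluster, put a block of $w$ copies of that row into $x$. Let $Y_{qj}$ be the average of column $j$ in cluster $q$. Then $y(x)_j/S=\frac1T\sum_qY_{qj}$. Write $\hat a=a/S$.

\medskip\noindent\emph{The fingerprinting identity.}
For smooth $f$, integration by parts gives $2\E[t_jf(t)]=\E[(1-t_j^2)\partial_jf(t)]$. Take $f=\mu(t_j)$ and use~\eqref{eq:var} to get
\begin{equation}\label{eq:truth}
2\E\ip t{y(x)/S}\ge h\cdot\frac23\cdot\frac1{12e}\ge\frac h{50}.
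\end{equation}
Next take $f=\E[\hat a_j\mid t]$. The derivative in $t_j$ of the log-probability of the clusters is $\sum_q(Y_{qj}-\mu(t_j))$. Thus
\begin{equation}\label{eq:score}
2\E\ip t{\hat a}=\sum_{q=1}^T\E Z_q,\qquad\text{where}\quad Z_q=\sum_{j=1}^h(1-t_j^2)\,\hat a_j\,(Y_{qj}-\mu(t_j)).
\end{equation}
It suffices to show that the sum of the $\E Z_q$ is at most $h/100$.

\medskip\noindent\emph{Two tail bounds.}
Fix $q$, and condition on $t$ and on all the other clusters. Suppose first that the mechanism is run without cluster $q$. Then $\hat a$ is independent of this cluster. Given $\hat a$, the variable $Z_q$ is a sum of $h$ independent centered terms, each with range of length at most $1$. By Hoeffding's inequality it exceeds $v\sqrt h$ with probability at most $e^{-2v^2}$. Restoring the cluster adds at most $g$ blocks. So in the actual experiment
\begin{equation}\label{eq:tail1}
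\Pr[Z_q>v\sqrt h]\le e^{g-2v^2}+e^g\delta_1 .
\end{equation}

For the second bound, apply Lemma~\ref{lem:split} to each column $j$ of the cluster, and call the resulting values $r_{ij}$. Then $Z_q=\sum_{i=1}^gU_i$, where $U_i=\sum_j(1-t_j^2)\hat a_jr_{ij}$. Condition also on all rows of the cluster except row $i$. The variables $r_{i1},\dots,r_{ih}$ are now independent, centered and bounded by $e$. If the mechanism is run without the block of row $i$, they are independent of $\hat a$. In that case $U_i$ exceeds $v\sqrt h/g$ with probability at most $\exp(-v^2/(2e^2g^2))$. We restore this one block and take a union bound over $i$:
\begin{equation}\label{eq:tail2}
\Pr[Z_q>v\sqrt h]\le eg\,e^{-v^2/(15g^2)}+g\delta_1 .
\end{equation}

\medskip\noindent\emph{Combining them.}
The smaller of $e^g\delta_1$ and $eg\,e^{-v^2/(15g^2)}$ is at most their geometric mean. By~\eqref{eq:choices}, \eqref{eq:tail1} and~\eqref{eq:tail2},
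\[
\Pr[Z_q>v\sqrt h]\le e^{g-2v^2}+g\delta_1+\sqrt{2e^3ge^{-g}}\;e^{-v^2/(30g^2)}.
\]
Over $v\ge\sqrt g$, the first and third terms have integral $O(1)$, uniformly in $g$. Since $Z_q\le h$, we only need to integrate up to $v=\sqrt h$. It follows that
\[
\E Z_q\le C\sqrt{gh}+g\delta_1h
\]
for an absolute constant $C$ that does not depend on $\eta$. Using~\eqref{eq:choices} once more,
\[
\sum_q\E Z_q\le h\cdot3\eta M\Big(\frac C{\sqrt{gh}}+\delta_1\Big)\le h\big(3C\sqrt{2\eta}+6\eta\big).
\]
Choose $\eta$ so that this is at most $h/100$. Then~\eqref{eq:truth} and~\eqref{eq:score} give $\E\ip t{y(x)-a}\ge hS/200$.
\end{proof}

\subsection{An explicit hard query}

\begin{theorem}\label{thm:lower}
Under the assumptions of Theorem~\ref{thm:main}, there is an explicit $F\in\{-1,0,1\}^{d\times n}$ for which every $(\eps,\delta)$-private mechanism $\mathcal M$ has $\err(\mathcal M,F)=\Omega(R)$.
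\end{theorem}

\begin{proof}
If $\eps N<1$, take the all-ones matrix and clip one answer to $[0,N]$. Lemma~\ref{lem:bit} with $w=N$ gives error at least $N/40\ge R/40$. So assume $k_0\ge1$. Let $\gamma=k/k_0\in[1,\kappa]$ and set
\[
M=\min\{k_0,\gamma L\},\qquad m=k_0/M,\qquad\bar h=\gamma M .
\]
Then $1\le M\le\bar h$, and $M^2\le\bar hL\le\bar h\log\theta$, and $M\le\kappa L\le\theta$. Hence Lemma~\ref{lem:marginals} applies. Let $h$ and $S$ be the integers it provides. Note also that
\[
1\le m\le k_0,\qquad m\bar h=k,\qquad\bar h\le\kappa^2L\le b .
\]
Let $u=\lfloor\min\{m,\ell\}\rfloor$. Let $s$ be the largest power of two with $us\le m$, and let $H$ be the $s\times s$ Walsh--Hadamard sign matrix.

A record is a triple $(p,q,z)\in[u]\times[s]\times(\{0,1\}^h\setminus\{0\})$. There is one query for each $j\in[h]$, each $r\in[s]$ and each $\sigma\in\{\pm1\}^u$ with $\sigma_1=1$. Its value on $(p,q,z)$ is $\sigma_pH_{rq}z_j$. The number of record types is at most $k_0(2^b-1)=n$. The number of queries is $hs2^{u-1}\le k2^{\ell-1}\le d$. We pad with zero rows and columns to obtain $F$.

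For each pair $(p,q)$ draw an independent copy $(x^{pq},t^{pq})$ from Lemma~\ref{lem:marginals}, and tag its records with $(p,q)$. The union $x$ has at most $mS\le k_0/\eps\le N$ records. Put $D=ush$. Collect the marginals into $y\in[0,S]^D$ and the labels into $t\in[-1,1]^D$. Then $Fx=Ay$, where $(Ay)_{j,r,\sigma}=\sum_{p,q}\sigma_pH_{rq}y_{pqj}$.

Given the output $a$ of $\mathcal M$, let $\hat y$ minimize $\|A\hat y-a\|_\infty$ over $[0,S]^D$, breaking ties by Euclidean norm. Put $v=y-\hat y$. Then $\E\|Av\|_\infty\le2\,\err(\mathcal M,F)$. When the other copies are fixed, $\hat y^{pq}$ is a private function of $x^{pq}$. Summing Lemma~\ref{lem:marginals} over the copies gives
\begin{equation}\label{eq:corr}
\E\ip tv\ge c_0DS .
\end{equation}

Apply the orthogonal matrix $H/\sqrt s$ to the index $q$ of $t$ and of $v$, and call the results $\tau$ and $\omega$. Maximizing over $\sigma$ shows that $\sqrt s\sum_p|\omega_{prj}|\le\|Av\|_\infty$ for all $r$ and $j$. Hence $\|\omega\|_1\le h\sqrt s\,\|Av\|_\infty$. We also have $\|\omega\|_2=\|v\|_2\le S\sqrt D$. Each entry of $\tau$ is $s^{-1/2}$ times a sum of $s$ independent centered variables in $[-1,1]$, so its fourth moment is at most $3$.

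For $\Lambda>0$ we have $|\tau_i|\le\Lambda+\tau_i^2/\Lambda$. By the Cauchy--Schwarz inequality,
\[
\E\ip tv=\E\ip\tau\omega\le2\Lambda h\sqrt s\;\err(\mathcal M,F)+\frac{\sqrt{3D}\cdot S\sqrt D}\Lambda .
\]
Take $\Lambda=4/c_0$ and compare with~\eqref{eq:corr}. We obtain $\err(\mathcal M,F)\ge c_0^2Su\sqrt s/16$. Since $us\ge m/2$ and $u\ge\min\{m,\ell\}/2$, this is at least a constant times
\[
\frac M\eps\min\{m,\sqrt{m\ell}\}=\frac1\eps\min\{k_0,\sqrt{k_0M\ell}\}.
\]
If $M=\gamma L$, the right side equals $R$. If $M=k_0$, it equals $k_0/\eps\ge R$.
\end{proof}

\section{Mechanisms of bounded curvature}\label{sec:curvature}

We turn to the upper bound. Its building blocks are mechanisms that accept any real vector as input.

\begin{definition}
Let $\mathcal A$ be a mechanism on $\R^n$ whose outputs have positive densities $p_x(o)$ with respect to a fixed measure. It has \emph{curvature at most $\rho$} if the function $z\mapsto\ln p_{x+ze_i}(o)+\rho z^2/2$ is convex for all $x$, $i$ and $o$.
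\end{definition}

\begin{fact}\label{fact:curv}
Let $G\in[-1,1]^{d\times n}$ and $v\in\R^d$ be fixed. A $\beta$-selection from $Gx+v$ has curvature at most $\beta^2$. So does the \emph{$\beta$-measurement} $(Gx)_j+\mathcal N(0,\beta^{-2})$ of a fixed coordinate $j$. The transcript of at most $T$ such steps has curvature at most $T\beta^2$, even if $G$, $v$ and $j$ depend on the earlier outputs.
\end{fact}

\begin{proof}
The second derivative of the log-density in $x_i$ is $-\beta^2\,\mathrm{Var}(\sigma G_{ji})$ for a selection and $-\beta^2G_{ji}^2$ for a measurement. Once the transcript is fixed, the log-densities of its steps add.
\end{proof}

The first part of the next lemma is a form of the conversion from concentrated to approximate privacy~\cite{BS16,CKS20}. The second is a form of Zou's smoothing lemma~\cite{Zou26}. We include a short common proof.

\begin{lemma}\label{lem:convert}
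Let $0<\alpha\le1$ and $B\ge1$, and suppose that $\mathcal A$ has curvature at most $\alpha^2/B$. Put $\lambda=2^{-B}$.
\begin{enumerate}
\item The mechanism $\mathcal A$ is $(5\alpha,\alpha\lambda)$-private.
\item Let $W\in\R^n$ have independent coordinates, each drawn from $\mathrm{Lap}(1/\alpha)$ with probability $\lambda$ and zero otherwise. Then $x\mapsto\mathcal A(x+W)$ is $(5\alpha,0)$-private.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $x\in\R^n$, a direction $\pm e_i$ and an output $o$. Let $f(z)=p_{x\pm ze_i}(o)$ and $\Lambda=\ln(f(1)/f(0))$. We will bound the excess
\[
X=\big(f(1)-e^{5\alpha}f(0)\big)_+\le f(1)(\Lambda-5\alpha)_+ .
\]
Let $\rho=\alpha^2/B$ and $z\in[B/\alpha,2B/\alpha]$. Then $z\ge1$ and $\rho(1+z)/2\le2\alpha$. Compare the slopes of the convex function in the definition of curvature on $[0,1]$ and on $[1,1+z]$. This gives
\begin{equation}\label{eq:excess}
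f(1+z)\ge f(1)e^{z\Lambda-\rho z(1+z)/2}\ge f(1)e^{3\alpha z}e^{z(\Lambda-5\alpha)}\ge ze^{3\alpha z}X .
\end{equation}
Take $z=B/\alpha$ and integrate over $o$. The integral of $X$ is at most $\alpha e^{-3B}\le\alpha\lambda$, which proves the first part.

For the second part, condition on the coordinates of $W$ other than $W_i$ and absorb them into $x$. Let $\bar f(z')=\int\frac\alpha2e^{-\alpha|z|}f(z'+z)\,dz$. The two output densities to be compared are the values of $(1-\lambda)f+\lambda\bar f$ at $0$ and at $1$. We have $\bar f(1)\le e^\alpha\bar f(0)$. By~\eqref{eq:excess},
\[
\bar f(1)\ge\frac{\alpha X}2\int_{B/\alpha}^{2B/\alpha}ze^{2\alpha z}\,dz\ge\frac X{2\alpha\lambda}.
\]
Consequently
\[
(1-\lambda)f(1)+\lambda\bar f(1)\le e^{5\alpha}(1-\lambda)f(0)+(1+2\alpha)\lambda\bar f(1)
\le e^{5\alpha}\big((1-\lambda)f(0)+\lambda\bar f(0)\big).\qedhere
\]
\end{proof}

\section{The repair mechanism}\label{sec:repair}

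Fix any $F\in[-1,1]^{d\times n}$. Error $k_0/\eps$ is attained by one of three known mechanisms, each of which is $(\eps,0)$-private. Answering zero has error at most $N$. Adding $\mathrm{Lap}(1/\eps)$ noise to each cell of $x$ has error at most $n/\eps$. Sampling $a$ with density proportional to $e^{-\eps\|a-Fx\|_\infty}$ has error $d/\eps$~\cite{HT10,SU16}. From now on we may therefore assume that
\begin{equation}\label{eq:nontrivial}
R=\sqrt{kL\ell}/\eps<k_0/\eps .
\end{equation}
Since $k_0\le k$ and $L\ge1$, this implies $k>\ell$.

\subsection{Stages}

Let $s_0$ be the largest power of two that is at most $k/\ell$. Thus $k/(2\ell)<s_0\le d$. The mechanism runs in stages $i=0,1,\dots,\log s_0$. Stage $i$ produces an answer $a^i$ that is accurate in the norm $\|\cdot\|_{(s_i)}$. Its parameters are
\[
s_i=2^{-i}s_0,\qquad\eps_i=\frac\eps{10(i+1)^2},\qquad\beta_i=\frac{\eps_i}{2\sqrt{s_i(L+i)}},\qquad\Delta_i=\frac{\ell+i}{\beta_i}.
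\]
Using $\ell+i\le(i+1)\ell$, $L+i\le(i+1)L$ and $s_0\le k/\ell$, we get
\begin{equation}\label{eq:sum}
\Delta_i\le20(i+1)^42^{-i/2}R,\qquad\text{and so}\qquad\sum_i\Delta_i=O(R).
\end{equation}

Each stage has its own secret perturbation $W^i\in\R^n$, drawn independently of everything else. If $L<b$, then $W^i=0$. If $L=b$, the coordinates of $W^i$ are independent, each drawn from $\mathrm{Lap}(1/\eps_i)$ with probability $2^{-L-i}$ and zero otherwise.

\begin{lemma}\label{lem:stage}
A procedure that accesses the data only through at most $4s_i$ steps, each a $\beta_i$-selection or a $\beta_i$-measurement on the input $x+W^i$, is $(5\eps_i,\delta\eps_i/\eps)$-private. Moreover,
\begin{equation}\label{eq:noise}
\beta_i^{-1}\ln(2d/s_i)\le3\Delta_i,\qquad\E\,\Phi_{\beta_i}(FW^i)\le\Delta_i,\qquad\E\|FW^i\|_{(s_i)}\le4\Delta_i .
\end{equation}
\end{lemma}

\begin{proof}
By Fact~\ref{fact:curv} the curvature is at most $4s_i\beta_i^2=\eps_i^2/(L+i)$. If $L=b$, apply the second part of Lemma~\ref{lem:convert}. If $L<b$, then $2^{-L}=\delta/\eps$ and we apply the first part.

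The first bound in~\eqref{eq:noise} holds because
\begin{equation}\label{eq:log}
\ln(2d/s_i)\le\ln(4\ell d/k)+i\le3\ell+i .
\end{equation}
The second is trivial if $W^i=0$. Otherwise, the expected number of nonzero coordinates of $W^i$ is $n2^{-b-i}\le k2^{-i}$. For $|z|\le\eps_i/2$, the moment generating function of $\mathrm{Lap}(1/\eps_i)$ at $z$ is $(1-z^2/\eps_i^2)^{-1}\le1+2z^2/\eps_i^2$. Since $\beta_i\le\eps_i/2$, every row $j$ satisfies
\[
\ln\E\exp\big(\pm\beta_i(FW^i)_j\big)\le\frac{2k2^{-i}\beta_i^2}{\eps_i^2}=\frac k{2s_0(L+i)}\le\ell .
\]
Jensen's inequality now gives the second bound. The third follows from the first two and Fact~\ref{fact:soft}.
\end{proof}

\subsection{Halving the number of large errors}

The stages $i\ge1$ are described in Figure~\ref{fig:repair}. Each makes $2s_i$ selections and at most $2s_i$ measurements, so Lemma~\ref{lem:stage} applies to it.

\begin{figure}[ht]
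\centering
\fbox{\begin{minipage}{.9\textwidth}
${\bf Repair}(i,a^{i-1})$:
\begin{enumerate}
\item Draw $W^i$. Let $v=F(x+W^i)-a^{i-1}$ and $J=\emptyset$.
\item For $t=1,\dots,2s_i$: let $v^t$ be $v$ with the coordinates in $J$ set to zero, draw a $\beta_i$-selection $(j_t,\sigma_t)$ from $v^t$, and add $j_t$ to $J$.
\item For $j\in J$ let $a^i_j=(F(x+W^i))_j+\mathcal N(0,\beta_i^{-2})$. For $j\notin J$ let $a^i_j=a^{i-1}_j$. Output $a^i$.
\end{enumerate}
\end{minipage}}
\caption{One stage of the repair mechanism.}
\label{fig:repair}
\end{figure}

\begin{lemma}\label{lem:repair}
For $1\le i\le\log s_0$,
\[
\E\|Fx-a^i\|_{(s_i)}\le\E\|Fx-a^{i-1}\|_{(s_{i-1})}+13\Delta_i .
\]
\end{lemma}

\begin{proof}
Write $s=s_i$, and condition on $a^{i-1}$ and $W^i$. Let $v^*$ be $v$ with the coordinates in the final set $J$ set to zero. Then $\|v^t\|_{(s)}\ge\|v^*\|_{(s)}$ for every $t$. Apply both parts of Fact~\ref{fact:soft}, with $v'=0$, and use~\eqref{eq:noise}:
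\[
\E[\sigma_tv^t_{j_t}]\ge\E\|v^t\|_{(s)}-3\Delta_i\ge\E\|v^*\|_{(s)}-3\Delta_i .
\]
A coordinate that is selected for a second time contributes zero. Hence
\[
\sum_{t=1}^{2s}\sigma_tv^t_{j_t}\le\sum_{j\in J}|v_j|\le2s\|v\|_{(2s)} .
\]
Averaging over $t$ yields
\[
\E\|v^*\|_{(s)}\le\|v\|_{(2s)}+3\Delta_i\le\|Fx-a^{i-1}\|_{(2s)}+\|FW^i\|_{(s)}+3\Delta_i .
\]
Finally, $Fx-a^i=v^*-\zeta-FW^i$, where $\zeta$ is the Gaussian noise on $J$. We have $\E\|\zeta\|_{(s)}\le\E\|\zeta\|_1/s\le2/\beta_i\le2\Delta_i$. Remove the conditioning, and bound both occurrences of $\E\|FW^i\|_{(s)}$ by $4\Delta_i$.
\end{proof}

\section{A first estimate and the matching upper bound}\label{sec:first}

It remains to construct stage $0$.

\begin{lemma}\label{lem:first}
Assume~\eqref{eq:nontrivial}. There is a $(6\eps_0,\delta/2)$-private mechanism whose output satisfies $\E\|Fx-a^0\|_{(s_0)}=O(R)$ for every database $x$.
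\end{lemma}

By definition, $k$ equals one of $d$, $n$, $\eps N\theta/L$ and $\eps N\sqrt{b/L}$. We prove the lemma by treating these four cases in turn. Recall from~\eqref{eq:sum} that $\Delta_0=O(R)$.

\subsection{Few queries, few cells, or large $\delta$}

\paragraph{The case $k=d$.}
Here $\ell=1$ and $d<2s_0$. Make a $\beta_0$-measurement of every coordinate of $F(x+W^0)$. This is private by Lemma~\ref{lem:stage}. The expected error in $\|\cdot\|_{(s_0)}$ is at most $4\Delta_0+d/(s_0\beta_0)\le6\Delta_0$.

\paragraph{The case $k=n$.}
Output $F(x+\xi)$, where all coordinates of $\xi$ are independent $\mathrm{Lap}(1/\eps_0)$ variables. This is $(\eps_0,0)$-private. The vector $\xi$ has $k$ nonzero coordinates, so the proof of~\eqref{eq:noise} applies to it and gives $\E\|F\xi\|_{(s_0)}\le4\Delta_0$.

\paragraph{The case $k=\eps N\theta/L$.}
Here $\delta>0$ and $R=\sqrt{N\ell/\delta}$. Keep each record independently with probability $q=\delta/2$. Let $x'$ be the histogram of the kept records, and output $a^0=Fx'/q$. This is $(0,q)$-private.

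Let $\beta=qR/N$. By~\eqref{eq:nontrivial} we have $R<N$, so $\beta<q$. A record with coefficient $f\in[-1,1]$ contributes $f(\chi/q-1)$ to $(a^0-Fx)_j$, where $\chi$ is a Bernoulli variable with mean $q$. We have
\[
\ln\E e^{\beta f(\chi/q-1)}\le q\big(e^{\beta f/q}-1-\beta f/q\big)\le\beta^2/q ,
\]
and the same holds for $-f$. Hence $\E\,\Phi_\beta(a^0-Fx)\le N\beta/q=R$. By Fact~\ref{fact:soft} and~\eqref{eq:log}, the expected error in $\|\cdot\|_{(s_0)}$ is at most $R+3\ell/\beta=7R$.

\subsection{Small databases}

The last case is $k=\eps N\sqrt{b/L}$. Here $\eps N\le k\le\min\{d,n\}$, so $k_0=\eps N$ and $2^b=1+n/(\eps N)$. Add a cell $0$ whose column in $F$ is zero, and put $x_0=N-\sum_{i\ge1}x_i$. Then $p^*=x/N$ is a probability distribution on $\{0,\dots,n\}$. The number $x_0$ is used only in the analysis.

We first compute a starting distribution. Draw independent $\xi_i\sim\mathrm{Lap}(1/\eps_0)$ and set
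\[
z_0=N,\qquad z_i=\frac Nn+\Big(x_i+\xi_i-\frac b{\eps_0}\Big)_+\quad(1\le i\le n),\qquad p_1=\frac z{\|z\|_1}.
\]
This step is $(\eps_0,0)$-private.

\begin{lemma}\label{lem:prior}
The relative entropy satisfies $\E\,\KL(p^*\|p_1)=O(b)$.
\end{lemma}

\begin{proof}
We have $\KL(p^*\|p_1)=\ln(\|z\|_1/N)+\sum_ip^*_i\ln(x_i/z_i)$. Since
\[
n\,\E(\xi_i-b/\eps_0)_+=\frac{ne^{-b}}{2\eps_0}\le5N,
\]
we get $\E\|z\|_1\le8N$. So the first term has expectation at most $\ln8$. Cell $0$ contributes at most zero.

Consider a cell $i\ge1$ with $x_i>0$, and put $u=\eps_0x_i$. We always have $x_i/z_i\le nx_i/N\le10u2^b$. If $u\le4b$, this gives $\ln(x_i/z_i)\le O(b)$. If $u>4b$, then $z_i\ge x_i/2$ unless $\xi_i<-x_i/4$, an event of probability at most $e^{-u/4}$. In that case
\[
\E\ln(x_i/z_i)\le\ln2+e^{-u/4}\ln(10u2^b)=O(b).
\]
Averaging with the weights $p^*_i$ completes the proof.
\end{proof}

Now let $T=s_0$ and $\eta=\sqrt{b/T}$. For $t=1,\dots,T$, draw a $\beta_0$-selection $(j_t,\sigma_t)$ from
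\[
v^t=F(x+W^0)-NFp_t .
\]
Let $g_t$ be $\sigma_t$ times row $j_t$ of $F$, and let $p_{t+1}(i)$ be proportional to $p_t(i)e^{\eta g_t(i)}$. Output $a^0=\frac NT\sum_{t\le T}Fp_t$.

Each $p_t$ is determined by $p_1$ and the earlier selections. By Lemma~\ref{lem:stage} and composition, the whole stage is $(6\eps_0,\delta/10)$-private.

For the error, Hoeffding's lemma gives the usual inequality for multiplicative weights,
\[
\KL(p^*\|p_t)-\KL(p^*\|p_{t+1})\ge\eta\ip{g_t}{p^*-p_t}-\eta^2/2 .
\]
Sum it over $t$ and apply Lemma~\ref{lem:prior}:
\[
\frac NT\sum_{t=1}^T\E\ip{g_t}{p^*-p_t}\le O\big(N\sqrt{b/T}\big)=O\big(N\sqrt{b\ell/k}\big)=O(R).
\]
The last step uses $N\sqrt b=k\sqrt L/\eps$.

Put $v'=FW^0$. Then $\sigma_t(v^t-v')_{j_t}=N\ip{g_t}{p^*-p_t}$. By the second part of Fact~\ref{fact:soft}, the expectation of this quantity is at least $\E\,\Phi_{\beta_0}(v^t)-\E\,\Phi_{\beta_0}(v')$. Let $\bar v$ be the average of the $v^t$. Convexity and~\eqref{eq:noise} give
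\[
\E\,\Phi_{\beta_0}(\bar v)\le\E\,\Phi_{\beta_0}(v')+O(R)=O(R).
\]
Since $Fx-a^0=\bar v-v'$, the first part of Fact~\ref{fact:soft} and~\eqref{eq:noise} now give $\E\|Fx-a^0\|_{(s_0)}\le O(R)+7\Delta_0=O(R)$. This finishes the proof of Lemma~\ref{lem:first}.

\subsection{Putting the stages together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Theorem~\ref{thm:lower}. For the upper bound we may assume~\eqref{eq:nontrivial}. Compute $a^0$ by Lemma~\ref{lem:first}, run ${\bf Repair}$ for $i=1,\dots,I$ with $I=\log s_0$, and output $a^I$.

We have $\sum_{i\ge0}\eps_i<\eps/6$. By Lemmas~\ref{lem:stage} and~\ref{lem:first}, the first privacy parameter is at most $\eps/10+5\eps/6<\eps$, and the second is at most $\delta/2+\delta/6\le\delta$. Since $s_I=1$, Lemma~\ref{lem:repair} and~\eqref{eq:sum} give
\[
\E\|Fx-a^I\|_\infty\le\E\|Fx-a^0\|_{(s_0)}+13\sum_{i\ge1}\Delta_i=O(R).\qedhere
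\]
\end{proof}

\section{Implementation and generalizations}\label{sec:general}

\paragraph{Running time.}
We charge one step for an arithmetic operation, an elementary function, or a draw from a uniform, Gaussian, Laplace, Gamma or binomial distribution. There are at most $3s_0\le3\min\{d,n\}$ selections in total, and $1+\log s_0$ stages. Each selection, and the remaining work in each stage, takes $O(dn)$ steps. The three mechanisms at the start of Section~\ref{sec:repair} take $O(dn)$ steps. For the last of them, the noise is a uniform point of the cube scaled by a Gamma variable~\cite{HT10}. The total is $O(dn\min\{d,n\})$.

\paragraph{Real histograms.}
The bounds in Corollary~\ref{cor:spencer} are the case $\delta=0$, $N=\infty$ of Theorem~\ref{thm:main}. Then $k=\min\{d,n\}$, and the error analysis uses no property of $x$. It remains to check privacy for real inputs.

Let $0<r\le1$. If $\mathcal A$ has curvature at most $\alpha^2/B$, then $x\mapsto\mathcal A(rx)$ has curvature at most $(r\alpha)^2/B$. The vector $W/r$ is the perturbation that Lemma~\ref{lem:convert} prescribes for the parameter $r\alpha$. The proof of that lemma allows any real base point. It therefore shows that moving one coordinate of $x$ by $r$ changes the output probabilities of $\mathcal A(x+W)$ by a factor of at most $e^{5\alpha r}$. Moving the coordinates one at a time gives the factor $e^{5\alpha\|x-x'\|_1}$. The Laplace and cube mechanisms are already private in this sense. This proves the last sentence of Corollary~\ref{cor:spencer}.

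\paragraph{Larger $\delta$.}
Suppose that $\eps/2<\delta\le1/2$. Every $(\eps,\delta)$-private mechanism is $(2\delta,\delta)$-private. Conversely, every $(\delta/4,\delta/8)$-private mechanism is $(0,\delta)$-private, because $e^{\delta/4}-1+\delta/8\le\delta$. Theorem~\ref{thm:main} applies to both pairs $(2\delta,\delta)$ and $(\delta/4,\delta/8)$. They have the same $\theta$, and each quantity in~\eqref{eq:params} changes by at most a constant factor between them. So in this range the optimal error is $\Theta(R)$ with $\eps$ replaced by $2\delta$.

\begin{thebibliography}{DSSUV15}
\small
\bibitem[BDKT12]{BDKT12} A.~Bhaskara, D.~Dadush, R.~Krishnaswamy and K.~Talwar. Unconditional differentially private mechanisms for linear queries. STOC, 2012.
\bibitem[BLR08]{BLR08} A.~Blum, K.~Ligett and A.~Roth. A learning theory approach to non-interactive database privacy. STOC, 2008.
\bibitem[BS16]{BS16} M.~Bun and T.~Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
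\bibitem[BUV14]{BUV14} M.~Bun, J.~Ullman and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
\bibitem[CKS20]{CKS20} C.~Canonne, G.~Kamath and T.~Steinke. The discrete Gaussian for differential privacy. NeurIPS, 2020.
\bibitem[De12]{De12} A.~De. Lower bounds in differential privacy. TCC, 2012.
\bibitem[DK22]{DK22} Y.~Dagan and G.~Kur. A bounded-noise mechanism for differential privacy. COLT, 2022.
\bibitem[DMNS06]{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
\bibitem[DN03]{DN03} I.~Dinur and K.~Nissim. Revealing information while preserving privacy. PODS, 2003.
\bibitem[DR14]{DR14} C.~Dwork and A.~Roth. \emph{The Algorithmic Foundations of Differential Privacy}. Now Publishers, 2014.
\bibitem[DSSUV15]{DSSUV15} C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman and S.~Vadhan. Robust traceability from trace amounts. FOCS, 2015.
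\bibitem[DY08]{DY08} C.~Dwork and S.~Yekhanin. New efficient attacks on statistical disclosure control mechanisms. CRYPTO, 2008.
\bibitem[Fit26]{Fit26} J.~Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.
\bibitem[GKM21]{GKM21} B.~Ghazi, R.~Kumar and P.~Manurangsi. On avoiding the union bound when answering multiple differentially private queries. COLT, 2021.
\bibitem[Har11]{Har11} M.~Hardt. \emph{A Study of Privacy and Fairness in Sensitive Data Analysis}. PhD thesis, Princeton University, 2011.
\bibitem[HR10]{HR10} M.~Hardt and G.~Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.
\bibitem[HT10]{HT10} M.~Hardt and K.~Talwar. On the geometry of differential privacy. STOC, 2010. arXiv:0907.3754.
\bibitem[KMS22]{KMS22} G.~Kamath, A.~Mouzakis and V.~Singhal. New lower bounds for private estimation and a generalized fingerprinting lemma. NeurIPS, 2022.
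\bibitem[LT25]{LT25} X.~Lyu and K.~Talwar. Fingerprinting codes meet geometry: improved lower bounds for private query release and adaptive data analysis. STOC, 2025.
\bibitem[MN12]{MN12} S.~Muthukrishnan and A.~Nikolov. Optimal private halfspace counting via discrepancy. STOC, 2012.
\bibitem[MT07]{MT07} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. FOCS, 2007.
\bibitem[Nik23]{Nik23} A.~Nikolov. Private query release via the Johnson--Lindenstrauss transform. SODA, 2023.
\bibitem[NTZ13]{NTZ13} A.~Nikolov, K.~Talwar and L.~Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC, 2013.
\bibitem[Spe85]{Spe85} J.~Spencer. Six standard deviations suffice. \emph{Trans. Amer. Math. Soc.} 289, 1985.
\bibitem[SU16]{SU16} T.~Steinke and J.~Ullman. Between pure and approximate differential privacy. \emph{J. Privacy and Confidentiality} 7(2), 2016.
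\bibitem[Vad17]{Vad17} S.~Vadhan. The complexity of differential privacy. In \emph{Tutorials on the Foundations of Cryptography}. Springer, 2017.
\bibitem[Zou26]{Zou26} Z.~Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721, 2026.
\end{thebibliography}

\end{document}
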